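# A Simple Proof of Eluder-based Regret for Stochastic Contextual MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the regret guarantee of Levy, Cassel, Cohen and Mansour (2024) for E-UC³RL, an algorithm for stochastic Contextual Markov Decision Processes (CMDPs) with offline regression oracles. The algorithm, its parameters and the assumptions are unchanged, and the dependence on the horizon improves from $H^3$ to $H^2$. The main tool is a change of measure that compares an expectation under an estimated model directly with one observed trajectory. It is proved by applying the Cauchy–Schwarz inequality at each transition. With it, the oracles only need to be analyzed on their own training data, and the occupancy measures of the true dynamics never need to be controlled.

## 1. Introduction

In episodic Reinforcement Learning, an agent learns to act in an unknown Markov Decision Process (MDP) from the trajectories it generates. In a Contextual MDP (Hallak et al., 2015), each episode begins with a *context*, such as a user profile, which determines the rewards and the dynamics. A context may never recur, so the agent must generalize across contexts. One way to do so is to fit the data with *offline* regression oracles over known function classes.

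Levy et al. (2024) showed that such oracles suffice for $\widetilde O(\sqrt T)$ regret when the dynamics class has bounded Eluder dimension. Their algorithm, E-UC³RL, uses *counterfactual counts*, which estimate how often the earlier policies would have visited a state-action pair under the current context. The counts come from estimated dynamics, whereas the data come from the true dynamics. Much of their analysis is spent connecting the two. In this work, we make the connection with one inequality.

**Contributions.** We prove the main theorem of Levy et al. (2024), with an explicit bound that is smaller than theirs for all values of the parameters (Theorem 3.1). The simplification comes from a one-sample change of measure (Lemma 4.1). The only probabilistic results used without proof are Hoeffding's lemma and the inequalities of Ville and Azuma–Hoeffding.

**Comparison with Levy et al. (2024).** Their proof goes from the data to the counts in two stages.

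1. It bounds three expected errors under the true dynamics. This uses a least squares generalization bound of Levy and Mansour (2023), a log loss generalization bound of Foster et al. (2021), and a Bernstein-type inequality.
2. It transfers these bounds to the estimated dynamics. This uses a Hellinger inequality of Foster et al. (2021), a refinement of that inequality, and an induction on value functions.

Lemma 4.1 replaces both stages. We also treat rewards and dynamics together, and we use no confidence sets of models. We keep their idea of controlling the instability of the oracle by the Eluder dimension. We also keep their AM–GM and potential arguments for the bonuses, which go back to Xu and Zeevi (2020) and Levy and Mansour (2023).

**Comparison with later work.** Qian et al. (2024) and Levy et al. (2026a,b) remove the Eluder assumption, and Levy et al. (2026b) obtain a better rate than the one proved here. These results concern other algorithms, so they do not imply the guarantee for E-UC³RL.

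The closest analysis is that of Levy et al. (2026b). It also passes through expected errors under the true dynamics. It saves horizon factors by working with trajectory distributions and invoking the subadditivity of the squared Hellinger distance (Jayram, 2009; Foster et al., 2024, Lemma D.2; see also Zhang, 2026, Lemma C.2). Those tools already give the in-expectation consequence of Lemma 4.1, up to constants. We prove an exponential-moment form directly, without subadditivity, and this form is what makes the generalization bounds unnecessary.

**Additional Related Work.** The Cauchy–Schwarz step in Lemma 4.1 is a form of the classical variational bound for the Hellinger distance (see, e.g., Ohnishi and Honorio, 2021). Lemma 4.2 is the standard exponential-moment analysis of least squares and maximum likelihood (Zhang, 2006; Russo and Van Roy, 2013; Foster et al., 2021). Lemma 4.3 is the counting argument of Russo and Van Roy (2013) and Osband and Van Roy (2014), arranged in greedy buckets as in Wang et al. (2020) and Dann et al. (2021).

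## 2. Preliminaries

We use the setting of Levy et al. (2024). Three conventions that are implicit there are explicit here: all candidate dynamics respect the layers, ties are broken by a fixed rule, and the given bound on the Eluder dimension is at least 1.

### 2.1 Episodic Loop-Free MDPs

The state space $S$ and the action space $A$ are finite. The states are partitioned into layers $S_0,\dots,S_H$. An episode starts at $s_0\in S_0$ and advances one layer per step.

For a policy $\pi:S\to A$ and dynamics $P$, the *occupancy measure* $q(\pi,P)$ assigns to each pair $(s,a)$ the probability that it is played at one of the steps $0,\dots,H-1$. Its entries lie in $[0,1]$ and sum to $H$. For any $g:S\times A\to\mathbb R$,
$$\langle q(\pi,P),g\rangle=\mathbb E_{\pi,P}\sum_{h}g(s_h,a_h).$$
Sums over $h$ always range over $0,\dots,H-1$.

### 2.2 Problem Setup: Stochastic Contextual MDPs

Contexts are drawn i.i.d. from an unknown distribution $\mathcal D$ on a finite set of arbitrary size. We write $\mathbb E_c$ for the average over $c\sim\mathcal D$ with everything else held fixed. A superscript $c$ denotes restriction to the context $c$.

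At a triple $z=(c,s,a)$, the environment draws a reward in $[0,1]$ with mean $f_\star(z)$ and, independently, a next state from $P_\star(\cdot|z)$. The value of $\pi$ in context $c$ is $V_c^\pi=\langle q(\pi,P_\star^c),f_\star^c\rangle$, and $\pi_\star^c$ is a policy that maximizes it.

In episode $t$, the agent sees $c_t$, plays a policy $\pi_t^{c_t}$, and observes the triples $z_h^t=(c_t,s_h^t,a_h^t)$ and the rewards $r_h^t$. Its regret is
$$\mathcal R_T=\sum_{t=1}^T\mathrm{reg}_t(c_t),\qquad \mathrm{reg}_t(c)=V_c^{\pi_\star^c}-V_c^{\pi_t^c}\in[0,H].$$

### 2.3 Function Classes and Eluder Dimension

The agent knows a finite class $\mathcal F$ of $[0,1]$-valued reward functions and a finite class $\mathcal P$ of layered dynamics, with $f_\star\in\mathcal F$ and $P_\star\in\mathcal P$.

For distributions $p,p'$ on a finite set, let
$$D_H^2(p,p')=\sum_x\big(\sqrt{p(x)}-\sqrt{p'(x)}\big)^2\in[0,2],\qquad \mathrm{TV}(p,p')=\tfrac12\|p-p'\|_1 .$$
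Expanding the square and applying Cauchy–Schwarz give, respectively,
$$\sum_x\sqrt{p(x)p'(x)}=1-\tfrac12D_H^2(p,p'),\qquad \mathrm{TV}(p,p')\le D_H(p,p').\tag{1}$$

**Definition 2.1 (Eluder dimension).** A triple $z$ is *$\epsilon$-independent* of $z_1,\dots,z_n$ if some $P,P'\in\mathcal P$ satisfy
$$\sum_{j=1}^nD_H^2\big(P(\cdot|z_j),P'(\cdot|z_j)\big)\le\epsilon^2<D_H^2\big(P(\cdot|z),P'(\cdot|z)\big).$$
The dimension $d_{\mathrm E}(\mathcal P,D_H,\epsilon)$ is the largest length of a sequence in which each element is $\epsilon'$-independent of its predecessors for some $\epsilon'\ge\epsilon$.

The agent is given a number $d\ge\max\{1,d_{\mathrm E}(\mathcal P,D_H,T^{-1/2})\}$.

### 2.4 Standard Inequalities

Let $\eta\in(0,1)$, and let $X_1,X_2,\dots$ be adapted to a filtration.

- **Hoeffding's lemma.** If $X$ has mean zero and lies in an interval of length 1, then $\mathbb Ee^{\lambda X}\le e^{\lambda^2/8}$ for all real $\lambda$.
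- **Ville's inequality.** If $X_k\in[-\infty,\infty)$ and $\mathbb E[e^{X_k}\mid\text{past}]\le1$ for all $k$, then with probability at least $1-\eta$, all partial sums of $(X_k)$ are at most $\log(1/\eta)$.
- **Azuma–Hoeffding inequality.** If $X_t\in[0,H]$ for all $t$, then with probability at least $1-\eta$, we have $\sum_{t\le T}(X_t-\mathbb E[X_t\mid\text{past}])\le H\sqrt{T\log(1/\eta)/2}$.

## 3. Algorithm and Main Result

**Algorithm 1 (E-UC³RL; Levy et al., 2024).** The parameters are $\beta_r,\beta_P>0$. In each episode $t=1,\dots,T$:

1. Call the two oracles:
$$\widehat f_t\in\arg\min_{f\in\mathcal F}\sum_{i<t}\sum_h\big(f(z_h^i)-r_h^i\big)^2,\qquad \widehat P_t\in\arg\min_{P\in\mathcal P}\sum_{i<t}\sum_h\log\frac1{P(s_{h+1}^i|z_h^i)}.$$
2. For a context $c$, define the counts and the bonuses entrywise on $S\times A$:
$$N_t^c=1+\sum_{i<t}\widehat q_i^{\,c},\qquad b_t^c=\min\Big\{1,\frac{\beta_r}{2N_t^c}\Big\}+H\min\Big\{1,\frac{\beta_P}{2N_t^c}\Big\}.$$
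Then define
$$\pi_t^c\in\arg\max_\pi\big\langle q(\pi,\widehat P_t^c),\widehat f_t^c+b_t^c\big\rangle,\qquad \widehat q_t^{\,c}=q(\pi_t^c,\widehat P_t^c).$$
3. Observe $c_t$, compute $\pi_1^{c_t},\dots,\pi_t^{c_t}$ by this recursion, and play $\pi_t^{c_t}$.

The history before episode $t$ determines $\pi_t^c$ for every $c$, although the algorithm evaluates it only at observed contexts.

**Theorem 3.1 (E-UC³RL regret bound).** *Let $T>1$ and $\delta\in(0,1)$. Set $\Lambda_r=\log(64T^4H|\mathcal F||\mathcal P|/\delta^2)$ and $\Lambda_P=\log(8TH|\mathcal P|/\delta)$, and run Algorithm 1 with*
$$\beta_r=\sqrt{\frac{504\,TH^2d\,\Lambda_r^2}{|S||A|\log(T+1)}},\qquad \beta_P=\sqrt{\frac{2029\,TH^2d\,\Lambda_P^2}{|S||A|\log(T+1)}}.$$
*With probability at least $1-\delta$,*
$$\mathcal R_T\le138\,H^2\Lambda_r\sqrt{T|S||A|\,d\log(T+1)}.$$

These are the parameters of Levy et al. (2024). They state their result as $\widetilde O\big(H^3\sqrt{T|S||A|d\log(|\mathcal F||\mathcal P|/\delta)}\big)$, which in their proof stands for the explicit bound
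$$271\,H^3\log\big(18T^4H|\mathcal F||\mathcal P|/\delta^2\big)\sqrt{T|S||A|\,d\log(T+1)}.$$
Since $\Lambda_r\le1.25\log(18T^4H|\mathcal F||\mathcal P|/\delta^2)$, Theorem 3.1 implies their bound with a factor of $H$ to spare.

In both explicit bounds, $\log(|\mathcal F||\mathcal P|/\delta)$ appears outside the square root. Appendix B shows that the prescribed parameters force this, and that the same proof moves it inside the root under a different tuning.

## 4. Analysis

The analysis has three steps:

1. Bound the squared error of the estimates, weighted by the counterfactual counts.
2. Bound the error in the value of any policy by its bonuses plus this weighted error.
3. Apply optimism and sum the bonuses.

We state the claims here and prove them in Appendix A. We begin with the tool behind the first step.

### A Key Technical Tool

Consider two ways of generating a sequence $\xi=(\xi_1,\dots,\xi_n)$ of finite-valued variables. Given any prefix $\xi_{<k}$, the *true* process draws $\xi_k$ from $p_k(\cdot|\xi_{<k})$, and the *model* draws it from $\widehat p_k(\cdot|\xi_{<k})$. Denote the two expectations by $\mathbb E$ and $\widehat{\mathbb E}$.

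**Lemma 4.1 (One-sample change of measure).** *Let $\epsilon_k=D_H^2\big(p_k(\cdot|\xi_{<k}),\widehat p_k(\cdot|\xi_{<k})\big)$. Every function $G$ of the sequence with values in $[0,1]$ satisfies*
$$\mathbb E\exp\Big(\tfrac16\widehat{\mathbb E}G-\tfrac12G(\xi)-\sum_{k=1}^n\epsilon_k\Big)\le1.$$

The first term in the exponent is an expectation under the model, as are the counterfactual counts. The other two terms are evaluated on the observed sequence, which is where the oracles and the Eluder dimension give control.

### Step 1: Bounding the Oracle Errors

Let $L=\log(3|\mathcal F||\mathcal P|/\delta)$ and $D_t(z)=D_H\big(\widehat P_t(\cdot|z),P_\star(\cdot|z)\big)$. We first bound the error of the oracles on their training data.

**Lemma 4.2 (In-sample error).** *With probability at least $1-\delta/3$, for all $t\le T$,*
$$\sum_{i<t}\sum_h\Big[\big(\widehat f_t(z_h^i)-f_\star(z_h^i)\big)^2+D_t^2(z_h^i)\Big]\le2L.$$

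The Eluder dimension then controls each estimate on the episode in which it is played.

**Lemma 4.3 (Stability error).** *On the event of Lemma 4.2,*
$$\sum_{t\le T}\sum_hD_t^2(z_h^t)\le H+2d(L+H)\log(2T).$$

We measure the error of a pair $(f,P)$ by the single function
$$u_{f,P}(z)=\max\big\{|f(z)-f_\star(z)|,\ \mathrm{TV}\big(P(\cdot|z),P_\star(\cdot|z)\big)\big\}\in[0,1].$$
Write $u_t=u_{\widehat f_t,\widehat P_t}$, and define the *counterfactual error*
$$\mathcal E_t(c)=H+\sum_{i<t}\big\langle\widehat q_i^{\,c},(u_t^c)^2\big\rangle.$$
Lemma 4.1 bounds it in terms of the two observed sums above.

**Lemma 4.4 (Counterfactual error).** *With probability at least $1-2\delta/3$, for all $t\le T$,*
$$\mathbb E_c\,\mathcal E_t(c)\le K:=24\,dH(L+H)\log(2T).$$

### Step 2: Constructing a Confidence Bound

Let $\gamma=1/\beta_r+H/\beta_P$. The next bound is deterministic and holds for each context separately.

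**Lemma 4.5 (Confidence bound).** *For every $t$, $c$ and $\pi$, the occupancy measure $q=q(\pi,\widehat P_t^c)$ satisfies*
$$\big|V_c^\pi-\langle q,\widehat f_t^c\rangle\big|\le\langle q,b_t^c\rangle+\tfrac\gamma2\,\mathcal E_t(c).$$

### Step 3: Deriving the Regret Bound

We apply Lemma 4.5 to $\pi_\star^c$ and to $\pi_t^c$, and sum over the episodes. For any $\beta_r,\beta_P>0$, this gives, with probability at least $1-\delta$,
$$\mathcal R_T\le2(\beta_r+H\beta_P)|S||A|\log(T+1)+\gamma TK+H\sqrt{TL/2}.\tag{2}$$
Theorem 3.1 follows by substituting the parameters. Both calculations are in Appendix A.4.

## 5. Discussion and Conclusion

The guarantee for E-UC³RL rests on two facts about the observed data: the oracles fit past episodes, and their errors on new episodes have a small sum. Lemma 4.1 turns these facts directly into a statement about counterfactual counts. The lemma uses neither the Markov property nor the additive form of the return, so it may also help in analyzing other algorithms that compute bonuses inside a learned model.

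## Appendix A. Proofs

### A.1 One-Sample Change of Measure

**Proof of Lemma 4.1.** Let $Y_k\in[2,3]$ be the expectation of $3-G$ when the prefix $(\xi_1,\dots,\xi_k)$ is completed using the model's kernels. This is defined for every prefix, even one of model probability zero. In particular, $Y_0=3-\widehat{\mathbb E}G$ and $Y_n=3-G(\xi)$.

Fix $\xi_{<k}$. With sums ranging over $\xi_k$, we have $Y_{k-1}=\sum\widehat p_kY_k$. By Cauchy–Schwarz and (1),
$$Y_{k-1}\sum\frac{p_k}{Y_k}\ \ge\ \Big(\sum\sqrt{\widehat p_kp_k}\Big)^2=\Big(1-\frac{\epsilon_k}2\Big)^2\ \ge\ 1-\epsilon_k.$$
Since $1/Y_{k-1}\le1-1/Y_{k-1}$, it follows that
$$\mathbb E\Big[1-\frac1{Y_k}\,\Big|\,\xi_{<k}\Big]\le1-\frac1{Y_{k-1}}+\frac{\epsilon_k}{Y_{k-1}}\le\Big(1-\frac1{Y_{k-1}}\Big)e^{\epsilon_k}.$$
As $\epsilon_k$ depends only on $\xi_{<k}$, the sequence $(1-1/Y_k)\exp(-\sum_{j\le k}\epsilon_j)$ is a supermartingale under the true process. Put $\psi(x)=\log\big(1-\frac1{3-x}\big)$. Comparing $k=n$ with $k=0$ gives
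$$\mathbb E\exp\Big(\psi(G(\xi))-\psi(\widehat{\mathbb E}G)-\sum_k\epsilon_k\Big)\le1.$$
On $[0,1]$ we have $-\psi'(x)=\frac1{(2-x)(3-x)}\in[\frac16,\frac12]$. Hence $\psi(G(\xi))\ge\psi(0)-\frac12G(\xi)$ and $\psi(\widehat{\mathbb E}G)\le\psi(0)-\frac16\widehat{\mathbb E}G$, which proves the lemma. ∎

### A.2 Oracle Errors (Step 1)

**Proof of Lemma 4.2.** The pair $(\widehat f_t,\widehat P_t)$ minimizes, over $\mathcal F\times\mathcal P$, the sum over past steps of the loss
$$\ell_{f,P}(z,r,s')=(f(z)-r)^2-\tfrac12\log P(s'|z).$$
Fix $(f,P)$ and consider one step, conditioned on the past and on its triple $z$. Let $\Delta=f(z)-f_\star(z)$ and $D=D_H(P(\cdot|z),P_\star(\cdot|z))$. The reward and the next state are independent, so Hoeffding's lemma and (1) give
$$\mathbb E\,e^{\ell_{f_\star,P_\star}-\ell_{f,P}}=e^{-\Delta^2}\cdot\mathbb E\,e^{2\Delta(r-f_\star(z))}\cdot\mathbb E\sqrt{\frac{P(s'|z)}{P_\star(s'|z)}}\le e^{-\Delta^2/2}\Big(1-\frac{D^2}2\Big)\le e^{-(\Delta^2+D^2)/2}.$$
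Apply Ville's inequality to the increments $\ell_{f_\star,P_\star}-\ell_{f,P}+\frac12(\Delta^2+D^2)$, and take a union bound over $(f,P)$. With probability at least $1-\delta/3$, all their partial sums are at most $L$, for all pairs.

For the pair $(\widehat f_t,\widehat P_t)$, the loss differences over the first $t-1$ episodes have a nonnegative sum. Dropping them proves the lemma. ∎

**Proof of Lemma 4.3.** By Lemma 4.2 and $D_t^2\le2$, every $t\le T$ satisfies
$$\sum_{i\le t}\sum_hD_t^2(z_h^i)\le2(L+H).\tag{3}$$
Let $n(y)$ be the number of steps $(t,h)$ with $D_t^2(z_h^t)>y$. Fix $y\ge1/T$, and go through these steps in chronological order, starting with empty lists $B_1,B_2,\dots$. Append $z_h^t$ to the first list over which $D_t^2$ sums to at most $y$.

The pair $(\widehat P_t,P_\star)$ shows that $z_h^t$ is $\sqrt y$-independent of the list it joins. Thus every list has at most $d$ entries.

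If $z_h^t$ joins $B_k$, then each of $B_1,\dots,B_{k-1}$, and $z_h^t$ itself, contributes more than $y$ to (3). Thus $k\le2(L+H)/y$.

It follows that $n(y)\le2d(L+H)/y$ for $y\ge1/T$. Using $n(y)\le TH$ for smaller $y$,
$$\sum_{t\le T}\sum_hD_t^2(z_h^t)=\int_0^2n(y)\,\mathrm dy\le H+2d(L+H)\log(2T).\qquad∎$$

**Proof of Lemma 4.4.** Fix $(f,P)$ and let $u=u_{f,P}$. Condition on the history before episode $i$, which determines $\pi_i$ and $\widehat P_i$.

Apply Lemma 4.1 to the sequence $(c,s_1,\dots,s_H)$. Both processes draw $c\sim\mathcal D$, so this coordinate contributes zero distance. Both then take the actions $a_h=\pi_i^c(s_h)$. The true process moves according to $P_\star$, and the model according to $\widehat P_i$. Taking $G=\frac1H\sum_hu^2(c,s_h,a_h)$, we find that
$$X_i=\frac1{6H}\mathbb E_c\big\langle\widehat q_i^{\,c},(u^c)^2\big\rangle-\frac1{2H}\sum_hu^2(z_h^i)-\sum_hD_i^2(z_h^i)$$
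satisfies $\mathbb E[e^{X_i}\mid\text{past}]\le1$.

By Ville's inequality and a union bound, with probability at least $1-\delta/3$ we have $\sum_{i<t}X_i\le L$ for all $t$ and all $(f,P)$. We may therefore take $u=u_t$. Multiplying by $6H$ and rearranging,
$$\mathbb E_c\,\mathcal E_t(c)\le H+3\sum_{i<t}\sum_hu_t^2(z_h^i)+6H\sum_{i<t}\sum_hD_i^2(z_h^i)+6HL.$$
Now intersect with the event of Lemma 4.2. By (1), $u_t^2\le(\widehat f_t-f_\star)^2+D_t^2$, so the first double sum is at most $2L$. Lemma 4.3 bounds the second. Hence
$$\mathbb E_c\,\mathcal E_t(c)\le H+6L+6H(L+H)+12dH(L+H)\log(2T)\le K,$$
where the last step uses $H+6L\le6H(L+H)$ and $d\log(2T)\ge1$. ∎

### A.3 Confidence Bound (Step 2)

**Proof of Lemma 4.5.** We omit the indices $t$ and $c$. Let $v(s)\in[0,H]$ be the true expected reward collected by $\pi$ from $s$ onward, with $v=0$ on $S_H$. Write $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$.

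Bellman's equation says that $v(s)=(f_\star+P_\star v)(s,\pi(s))$ for $s\notin S_H$. Telescoping along a trajectory of $\pi$ under $\widehat P$,
$$V^\pi=\mathbb E_{\pi,\widehat P}\sum_h\big(v(s_h)-v(s_{h+1})\big)=\big\langle q,\ f_\star+(P_\star-\widehat P)v\big\rangle.$$
Since $|f_\star-\widehat f|\le u$ and $|(P_\star-\widehat P)v|\le Hu$, we get
$$|V^\pi-\langle q,\widehat f\rangle|\le\langle q,(1+H)u\rangle.$$
For any $\beta>0$, the bound $u\le1$ and the AM–GM inequality give, entrywise,
$$u\le\min\Big\{1,\frac\beta{2N}\Big\}+\frac{Nu^2}{2\beta}.$$
Adding the case $\beta=\beta_r$ to $H$ times the case $\beta=\beta_P$ yields $(1+H)u\le b+\frac\gamma2Nu^2$. Finally, the entries of $q$ are at most 1 and sum to $H$, so
$$\langle q,Nu^2\rangle\le\langle q,u^2\rangle+\sum_{i<t}\langle\widehat q_i,u^2\rangle\le\mathcal E_t(c).\qquad∎$$

### A.4 Regret Bound (Step 3)

**Proof of Theorem 3.1.** Use Lemma 4.5 for $\pi_\star^c$, then the definition of $\pi_t^c$, and then Lemma 4.5 for $\pi_t^c$:
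$$\begin{aligned}
V_c^{\pi_\star^c}&\le\big\langle q(\pi_\star^c,\widehat P_t^c),\widehat f_t^c+b_t^c\big\rangle+\tfrac\gamma2\mathcal E_t(c)\\
&\le\big\langle\widehat q_t^{\,c},\widehat f_t^c+b_t^c\big\rangle+\tfrac\gamma2\mathcal E_t(c)\\
&\le V_c^{\pi_t^c}+2\langle\widehat q_t^{\,c},b_t^c\rangle+\gamma\,\mathcal E_t(c).
\end{aligned}$$
The bonuses satisfy $2b_t^c\le(\beta_r+H\beta_P)/N_t^c$. Since $x\le2\log(1+x)$ on $[0,1]$, at each state-action pair we have
$$\sum_{t\le T}\frac{\widehat q_t^{\,c}}{N_t^c}\le2\sum_{t\le T}\log\frac{N_{t+1}^c}{N_t^c}\le2\log(T+1).$$
On the event of Lemma 4.4, it follows that
$$\sum_{t\le T}\mathbb E_c\,\mathrm{reg}_t(c)\le2(\beta_r+H\beta_P)|S||A|\log(T+1)+\gamma TK.$$
The conditional mean of $\mathrm{reg}_t(c_t)$ given the past is $\mathbb E_c\,\mathrm{reg}_t(c)$. The Azuma–Hoeffding inequality with $\eta=\delta/3$ therefore proves (2), with total failure probability at most $\delta$.

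It remains to substitute the parameters. Let $\Gamma=\sqrt{T|S||A|d\log(T+1)}$. We have $\log(2T)\le\Lambda_P\le\Lambda_r$ and $L+H\le H(L+1)\le H\Lambda_r$. The three terms of (2) satisfy
$$\begin{aligned}
2(\beta_r+H\beta_P)|S||A|\log(T+1)&=2\big(\sqrt{504}\,H\Lambda_r+\sqrt{2029}\,H^2\Lambda_P\big)\Gamma\le135H^2\Lambda_r\Gamma,\\
\gamma TK&=24H(L+H)\Big(\frac{\log(2T)}{\sqrt{504}\,H\Lambda_r}+\frac{\log(2T)}{\sqrt{2029}\,\Lambda_P}\Big)\Gamma\le2H^2\Lambda_r\Gamma,\\
H\sqrt{TL/2}&\le H^2\Lambda_r\Gamma.
\end{aligned}$$
Their sum is at most $138H^2\Lambda_r\Gamma$. ∎

## Appendix B. The Logarithmic Factor

This appendix is not needed for Theorem 3.1.

**A different tuning.** Taking $\beta_r=\beta_P=\sqrt{TK/(2|S||A|\log(T+1))}$ in (2) gives, with probability at least $1-\delta$,
$$\mathcal R_T=O\Big(H^{3/2}\log T\,\sqrt{T|S||A|\,d\,\big(H+\log(|\mathcal F||\mathcal P|/\delta)\big)}\Big).$$

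**The prescribed tuning.** Take $H=1$, two states, singleton classes, $d=1$, and two actions with deterministic rewards 1 and 0. Suppose that $T\ge\beta_r+\beta_P$, and let $m=\lfloor\min\{\beta_r,\beta_P\}/2\rfloor$.

If the bad action were played fewer than $m$ times, its optimistic reward would equal 2 throughout. The good action could then be chosen only while its count is at most $(\beta_r+\beta_P)/2$. The total number of plays would be less than $T$, a contradiction. Hence $\mathcal R_T\ge m$.

With the parameters of Theorem 3.1, $\delta=\exp(-T^{1/4})$ and large $T$, this gives $\mathcal R_T=\Omega(T^{3/4}/\sqrt{\log T})$, whereas $\sqrt{T\log(1/\delta)}=T^{5/8}$. So for these parameters, the $\widetilde O$ in the statement of Levy et al. (2024) must also hide a power of $\log(|\mathcal F||\mathcal P|/\delta)$, as it does in their explicit bound.
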